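# Fewer Reads for Max-Product Message-Passing, in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference in a graphical model consults the same prior many times, with different data. McAuley and Caetano showed that if a pairwise prior over $N$ states is sorted offline, a max-product message needs only $O(N\sqrt N)$ of its $N^2$ entries on average, provided that the prior and the data have independent order statistics. We ask what offline processing can achieve without that assumption. We show that $O(N\sqrt N)$ reads suffice for *every* prior and *every* observation. Instead of sorting, we store the messages for about $\sqrt N$ reference observations, chosen by an election in which the entries of the prior are the voters. For a prior on $K$ variables whose inputs and output each involve at most $d$ variables, the bound is $O(N^{(K+d)/2})$. This exponent is optimal for every such shape when the stored summary is counted in the cost. The method also gives sum-product messages to small relative error. Our bounds count reads, not running time.

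## 1 Introduction

The junction-tree algorithm and loopy belief-propagation repeatedly combine a large table with some smaller ones and then eliminate variables. In chains, grids and many higher-order models, the large table is a prior, known before any data arrive. For a pairwise prior, the step is

$$m(i)=\max_{j\in\{1,\dots,N\}}\ \Phi(i,j)\times \mathbf v[j],\qquad i=1,\dots,N, \tag{1}$$

where only $\mathbf v$ depends on the observation.

McAuley and Caetano (2011) call such a prior *data-independent*. They sort its rows offline and then evaluate (1) in expected time $O(N\sqrt N)$, assuming that the rows and $\mathbf v$ have independent order statistics. They also report an application, stereo disparity, in which the assumption fails and the improvement disappears.

In the worst case, sorting cannot help. In the max-sum form of (1), take $\Phi(i,j)=2(Ni+j)+z_{ij}$ with $z_{ij}\in\{0,1\}$, and take $\mathbf v[j]=-2j$. The sorted order of $\Phi$ says nothing about $z$, yet $m(i)=2Ni+\max_j z_{ij}$. When $z=0$, every entry must be read.

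This raises a question: *does the $N\sqrt N$ bound need random order statistics, or is data independence enough?* We show that it is enough, when cost is measured by the number of entries read, as in McAuley and Caetano's first experiment.

The starting point is that one solved instance of (1) bounds the whole table. If a positive vector $\mathbf u$ produced the message $m_{\mathbf u}$, then

$$\Phi(i,j)\le m_{\mathbf u}(i)/\mathbf u[j]\qquad\text{for all } i,j. \tag{2}$$

Suppose that we have stored several solved instances. Apart from the maximizers, we shall read an entry only if the new instance would bound it more tightly than all the stored ones do. A theorem about elections supplies $t$ instances for which this happens to an $O(1/t)$ fraction of the entries, whatever the new instance is.

### 1.1 Summary of Results

- Every pairwise prior has a summary of $O(N\sqrt N)$ words, given which every message can be computed exactly and deterministically from $O(N\sqrt N)$ entries (Theorem 1).
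- For a prior on $K$ variables, with data-dependent factors and messages on at most $d$ variables, both bounds become $O(N^{(K+d)/2})$ (Theorem 2).
- If observations are drawn independently from any one distribution, training examples serve as references, and the same bounds hold in expectation (Theorem 2).
- Sum-product messages can be computed to relative error $\varepsilon$ in every coordinate, at an extra factor of at most $O(\varepsilon^{-1}\sqrt{\log N})$ (Theorem 3).
- For Boolean factors and a summary of $r$ bits, the optimal number of reads is $\Theta(N^{K+d}/(r+N^d))$, for all $r$ up to a constant fraction of the table size (Theorems 4 and 5). The lower bound allows randomization and error, and shows that the exponent $(K+d)/2$ cannot be improved.

The exact algorithm requires only that multiplication be nondecreasing in the entry of the prior. It therefore covers max-sum, max-min, and max-product with nonnegative potentials.

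There are two limitations. The online algorithm runs in polynomial time, but it is faster than brute force only when reading or evaluating the prior is the dominant expense. Also, our construction of references for the worst case takes exponential time offline.

### 1.2 Related Work

The sorted-list search of McAuley and Caetano is closely related to the algorithms of Fagin (1999) and Fagin, Lotem and Naor (2003). Felzenszwalb and McAuley (2011) give a faster min-sum matrix product for independent uniform entries. These expected-case bounds require random inputs.

Worst-case running times for (1) are studied by Cairo, Farina and Rizzi (2016) and by Backurs and Tzamos (2017). When $N$ vectors are given together, Fredman (1976) showed that $O(N^{2.5})$ additions and comparisons suffice for max-sum, and Alman and Vassilevska Williams (2026) obtained truly subcubic time. These results do not provide a small summary that saves a polynomial factor in the reads for a single message.

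The closest work concerns *Boolean* matrices. Larsen and Williams (2017) store a greedily chosen list of all-zero submatrices. They compute $\mathbf u^\top\Phi\mathbf v$ with $O(N^{3/2})$ reads, and $\Phi\mathbf v$ with $O(N^{7/4})$. Chakraborty, Kamma and Larsen (2018) improve the latter to $\tilde O(N^{3/2})$ with a randomized algorithm. They also prove that $p$ reads and $r$ summary bits must satisfy $pr=\Omega(N^3)$ for $N\le r\le N^2/4$. For $\mathbf u^\top\Phi\mathbf v$, their Boolean lower bounds are $pr=\Omega(N^2)$ and $p=\Omega(N/\log N)$.

Our references generalize all-zero submatrices. We extend the upper bound to arbitrary weights and higher-order factors. For Boolean matrices, we remove the randomization and the logarithmic gap, and we raise the lower bound for $\mathbf u^\top\Phi\mathbf v$ to the optimal $pr=\Omega(N^3)$. Some structure such as order is necessary: over exponentially large finite fields, matrix-vector multiplication needs nearly $N^2$ reads even with polynomial space (Clifford, Grønlund and Larsen, 2015).

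Several of our tools are borrowed.

- The election theorem is due to Jiang, Munagala and Wang (2020), building on Cheng et al. (2019). Charikar et al. (2025) improve its constants in their work on Condorcet winning sets.
- Reading in order of optimistic bounds is standard in top-$k$ search (Chang and Hwang, 2002), and (2) resembles the landmark bounds of Goldberg and Harrelson (2005).
- Our sum-product estimator is a variant of priority sampling (Duffield, Lund and Thorup, 2007; Thorup, 2013).
- Our lower bound combines hidden-entry matrices like those of Chakraborty et al. with the set-disjointness argument of Bar-Yossef et al. (2004).

## 2 Background

Let $X$ be a clique of $K$ variables, each with $N$ states, carrying a data-independent table $\Phi$. Let $\mathcal F$ be the family of scopes of its data-dependent factors, including incoming messages. We write $y=(\Phi_F)_{F\in\mathcal F}$ and call this the *data*. The message to a set $M\subseteq X$ is

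$$m_y(\mathbf x_M)=\max_{\mathbf x_{X\setminus M}}\ \Phi(\mathbf x)\otimes w_y(\mathbf x),\qquad w_y(\mathbf x)=\bigotimes_{F\in\mathcal F}\Phi_F(\mathbf x_F). \tag{3}$$

Taking $M=\emptyset$ gives the MAP value of the clique.

**Table 1: Notation**

| Symbol or term | Meaning |
|---|---|
| entry $e$ | an assignment $\mathbf x$ to $X$, i.e., a position in $\Phi$ |
| row | the set of entries sharing one value of $\mathbf x_M$ |
| $n=N^K$ | the number of entries |
| $R=N^{\lvert M\rvert}$ | the number of rows |
| $d$ | the largest size of a set in $\mathcal F\cup\{M\}$ |
| $V$ | the ordered set of values that factors may take |

The *shape* $(X,\mathcal F,M)$ is fixed, and hidden constants depend only on it. We assume that $1\le d<K$. We also assume that every variable lies in $M$ or in some $F\in\mathcal F$, since any other variable can be eliminated offline.

The set $V$ is finite and totally ordered, for example a set of machine numbers. Our upper bounds do not depend on its size. Products may lie in any totally ordered set, and we assume that $a\mapsto a\otimes c$ is nondecreasing for each $c$. A *word* holds an element of $V$ or an $O(\log N)$-bit integer, so $y$ occupies $O(N^d)$ words.

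A *scheme* has two phases. Offline, it sees $\Phi$ and produces a *summary*. Online, it receives $y$ and the summary, reads entries of $\Phi$ adaptively, and outputs (3). Its *cost* is the number of words in the summary plus the number of entries read. This is the systematic data-structure model used by Chakraborty et al. (2018). Algorithm 1 has no summary and costs $N^K$.

**Algorithm 1: Computing a message by brute force**
```
Input: data y
1  for each row do
2      read Φ(e) for every entry e of the row
3      output the largest value of Φ(e) ⊗ w_y(e)
```

## 3 Optimizing Algorithm 1

We start with the pairwise problem (1), using definitions that apply to every shape. We first need a version of (2) that handles ties and does not use division.

Fix an order on the entries. Under data $y$, the *score* of entry $e$ with value $a$ is the pair

$$s_y(e,a)=\bigl(a\otimes w_y(e),\ e\bigr),$$

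compared lexicographically. The *true score* of $e$ is $s_y(e,\Phi(e))$. The entry with the highest true score in a row is that row's *winner*. We write $\theta_y(e)$ for the winning score in the row of $e$.

The *record* of $y$ consists of $y$ together with the position and table value of each winner. It determines the sets

$$D_y(e)=\begin{cases}V&\text{if $e$ is a winner under $y$,}\\ \{a\in V: s_y(e,a)<\theta_y(e)\}&\text{otherwise.}\end{cases} \tag{4}$$

Each $D_y(e)$ contains $\Phi(e)$ and is an initial segment of $V$. Any two such sets are therefore nested. We say that $e$ **prefers** $y$ to $u$ if $D_y(e)\subsetneq D_u(e)$, that is, if $y$ bounds it more tightly.

Our summary consists of the records of a set $\mathcal U$ of *references*, each of which is a possible value of the data. These give every entry a *ceiling*

$$\hat\Phi(e)=\max\ \bigcap_{u\in\mathcal U}D_u(e)\ \ge\ \Phi(e),$$

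where an empty intersection means $V$. We call $s_y(e,\hat\Phi(e))$ the *optimistic score* of $e$. Algorithm 2 reads entries in this order.

**Algorithm 2: Computing a message from references**
```
Input: data y; the records of the references
1  for each row do
2      compute the optimistic score of each entry      {no reads}
3      for each entry e, by decreasing optimistic score, do
4          if an entry already read in this row has true score
             above the optimistic score of e, then break
5          read Φ(e)
6      output the best entry read in this row, and its product
```

**Lemma 1.** *Algorithm 2 finds the winner of every row. Each entry that it reads is either a winner under $y$, or prefers $y$ to every reference.*

It remains to choose the references. It is tempting to keep adding any $y$ that causes many reads. This works for Boolean tables, where a ceiling can fall only once. With general weights, a ceiling can fall $|V|-1$ times, so the same argument gives a bound that grows with $|V|$.

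Instead, we regard the entries as voters and the possible data as candidates. We then need a small committee that no challenger beats in the eyes of many voters.

**Lemma 2** (Jiang, Munagala and Wang, 2020, with a weaker constant). *Suppose that $n$ voters rank a finite set of candidates, with ties allowed. For every integer $t\ge1$, there is a set $\mathcal U$ of at most $t$ candidates such that, for every candidate $y$, at most $24n/t$ voters strictly prefer $y$ to every member of $\mathcal U$.*

The number of candidates does not appear in this bound, which matters because ours is exponential. Combining the lemmas gives the following theorem. All upper bounds, including Lemma 2, are proved in Appendix A.

**Theorem 1.** *For every $N\times N$ table and every integer $t\ge1$, there is a summary of at most $3tN$ words with which Algorithm 2 solves (1), for every $\mathbf v$, by reading at most $24N^2/t+N$ entries. Taking $t=\lceil\sqrt N\rceil$ gives worst-case cost $O(N\sqrt N)$.*

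### 3.1 An Extension to Higher-Order Cliques

A larger clique has more voters, but a record still occupies only $O(N^d)$ words. The saving therefore grows with $K-d$.

**Theorem 2.** *Fix any shape, any table $\Phi$, and an integer $t\ge1$.*

*(a) There is a summary of $O(tN^d)$ words with which Algorithm 2 computes (3), for every $y$, by reading at most $24N^K/t+N^{|M|}$ entries. Taking $t=\lceil N^{(K-d)/2}\rceil$ gives worst-case cost $O(N^{(K+d)/2})$.*

*(b) If $t$ references and $y$ are drawn independently from one arbitrary distribution, the expected number of reads is at most $N^K/(t+1)+N^{|M|}$.*

*(c) For max-sum, the bounds in (a) also hold for arbitrary real tables and data, with ceilings computed from a summary of $O(tN^d)$ real numbers.*

In (b), preprocessing is just $t$ runs of Algorithm 1 on training data. The coordinates of $y$ may depend on one another in any way, and the distribution may depend on $\Phi$.

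### 3.2 An Extension to Sum-Product

The sorted-list method does not compute marginals. Ours can approximate them, because a sum of nonnegative terms can be estimated from its few largest terms after random rescaling. We generate the rescaling from a short seed and treat the seed as part of the data. A single set of references then serves all observations and all seeds.

**Theorem 3.** *Let the factors be nonnegative, let $\otimes$ be multiplication, and replace the maximum in (3) by a sum. For every $\Phi$ and $0<\varepsilon<1$, there is a scheme of cost*

$$O\Bigl(\sqrt{N^K\,(N^d+\varepsilon^{-2}N^{|M|})\log N}\Bigr)$$

*that, for every $y$, returns all coordinates of the message within a factor $1\pm\varepsilon$ with probability at least $1-1/N$. Only its online phase is randomized.*

For a pairwise prior, the cost is $O(\varepsilon^{-1}N\sqrt{N\log N})$. Potentials may be zero or arbitrarily small.

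### 3.3 A Refinement for Boolean Factors

Naming a winner takes $\Theta(\log N)$ bits. When the factors are hard constraints, this can be avoided.

**Theorem 4.** *Let $V=\{0,1\}$ and let $\otimes$ be multiplication. For every integer $t\ge1$, there is a deterministic scheme for (3) with a summary of $O(tN^d)$ bits that reads at most $2N^K/t+2N^{|M|}$ entries.*

## 4 The Limits of Data Independence

A summary could hold any function of $\Phi$, and need not consist of records. This freedom does not improve the exponent.

**Theorem 5.** *For every shape there is a constant $c>0$ with the following property. Let $N\ge200$ and $r\le cN^K$. Suppose that a randomized scheme has an $r$-bit summary, reads at most $p$ entries, and computes (3) with probability at least $2/3$ for each Boolean table and each choice of Boolean data. Then*

$$p\ \ge\ c\,\frac{N^{K+d}}{r+N^d}.$$

The proof is in Appendix B. Theorem 4 matches this bound up to a constant factor, with brute force covering the range $r=O(N^d)$.

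The Boolean problem is a special case of max-product and max-min. It embeds in max-sum by replacing $1,0$ with $0,-1$. It is also solved by any sum-product approximation with relative error below one. Hence, with words of $b\le N$ bits, all these problems have cost $\Omega(N^{(K+d)/2}/\sqrt b)$. For words of $N^{o(1)}$ bits, and constant $\varepsilon$ in the sum-product case, **the optimal exponent is exactly $(K+d)/2$**.

The exponent does not depend on how the scopes overlap. In particular, when $|M|\le\max_F|F|$, a whole message has the same exponent as the single MAP value, provided that the data factors cover the clique.

## 5 Improvements in Existing Applications

Theorem 2 applies to each clique of a junction tree and to each factor of a factor graph. Since it holds for all data, it remains valid when the incoming messages depend on the prior itself. This happens in chains with a shared prior and in loopy belief-propagation. It also covers the stereo example on which sorting fails.

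Table 2 lists some common shapes. The McAuley–Caetano column gives the guarantees stated in Sections 4 and 5 of their preprint. Those are expected running times, and hence bounds on reads, under independent order statistics. Our column gives worst-case cost for an arbitrary table of that shape.

**Table 2: Reads per message**

| Model | $(K,d)$ | Brute force | McAuley–Caetano | Theorem 2 |
|---|---|---|---|---|
| Chains, trees and grids | $(2,1)$ | $N^2$ | $N^{3/2}$ | $N^{3/2}$ |
| Triangulated shapes (Felzenszwalb, 2005) | $(3,2)$ | $N^3$ | $N^{8/3}$ | $N^{5/2}$ |
| Ternary prior, unary messages | $(3,1)$ | $N^3$ | $N^{5/2}$ | $N^2$ |
| Prior on $2\times2$ patches, unary messages | $(4,1)$ | $N^4$ | $N^{7/2}$ | $N^{5/2}$ |
| General clique with $d$-ary data factors | $(K,d)$ | $N^K$ | $N^{K-1/(d+1)}$ | $N^{(K+d)/2}$ |

## 6 Discussion and Future Work

Our results are theoretical, and we report no experiments. They are most relevant when the prior is too large to keep locally and each entry must be fetched or recomputed. In the pairwise case, Algorithm 2 needs only $O(N\sqrt N)$ words of memory, since it computes ceilings one row at a time. It does, however, compute a ceiling for every entry.

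We leave two questions open. Can a summary with the worst-case guarantee be found in polynomial time? And can the exponent be lowered by a much larger, but still polynomial, index of which only a small part is read? Theorem 5 does not exclude such an index.

## 7 Conclusion

Data independence alone reduces the reads needed for a max-product message from $N^K$ to $O(N^{(K+d)/2})$, for every prior and every observation. No scheme that is charged for its summary has a smaller exponent. For pairwise priors, this gives in the worst case the $N\sqrt N$ reads that McAuley and Caetano obtained under independent order statistics.

## Appendix A: Performance of Algorithm 2 and Its Extensions

### A.1 The Entries That Are Read

For Theorem 3 we need a slightly more general Lemma 1. Let $k$ be at most the length of a row, and call the $k$ highest-scoring entries of each row its winners. Let $\theta_y(e)$ be the lowest winning score in the row of $e$. Records list all the winners, and (4) is unchanged. Line 4 now stops when $k$ entries already read have true scores above the optimistic score of $e$, and line 6 outputs the best $k$ entries read.

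*Proof of Lemma 1, for any $k$.* Optimistic scores are at least true scores. If the algorithm stops at $e$, every unread entry in that row has true score at most the optimistic score of $e$. Each is therefore beaten by $k$ entries already read, so the output is correct.

Suppose that $s_y(e,\hat\Phi(e))<\theta_y(e)$. Then all $k$ winners precede $e$ in the scan, and their true scores exceed the optimistic score of $e$. Thus $e$ is not read. Every entry that is read therefore satisfies

$$s_y(e,\hat\Phi(e))\ \ge\ \theta_y(e). \tag{5}$$

So far we have used only that $\hat\Phi\ge\Phi$.

If $e$ satisfies (5) and is not a winner, then $\hat\Phi(e)\notin D_y(e)$. But $\hat\Phi(e)\in D_u(e)$ for every reference $u$. Since these sets are nested, $D_y(e)\subsetneq D_u(e)$. ∎

### A.2 Choosing the References

The following proof uses the stable lotteries of Cheng et al. (2019) and the rounding of Jiang et al. (2020).

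*Proof of Lemma 2.* A voter compares committees by her favorite member of each. Write $y\succ_e C$ if voter $e$ strictly prefers $y$ to every member of $C$.

We first claim that, for each voter set $W$ and integer $\ell\ge0$, there are a committee $C$ of size at most $\ell$ and a set $W'\subseteq W$ with $|W'|\ge|W|/2$ such that

$$|\{e\in W':y\succ_e C\}|\le \frac{2|W|}{\ell+1}\qquad\text{for all }y. \tag{6}$$

For $\ell=0$, take $W'=W$. Now let $\ell\ge1$. If $y$ and $\ell$ committee members are drawn independently from one distribution, then $\Pr[y\succ_e C]\le1/(\ell+1)$, because at most one of the $\ell+1$ draws is strictly best. By the minimax theorem, there is thus a distribution $\Delta$ on committees of size at most $\ell$ such that

$$\sum_{e\in W}\Pr_{C'\sim\Delta}[y\succ_e C']\le\frac{|W|}{\ell+1}\qquad\text{for all }y. \tag{7}$$

Call $C$ *good* for $e$ if, with probability at least $1/2$, she likes $C$ at least as much as $C'\sim\Delta$. The committees that are not good for $e$ have total probability below $1/2$, as one sees by considering her favorite among them. Hence some $C$ is good for a set $W'$ containing at least half of $W$. If $e\in W'$ and $y\succ_e C$, then $e$ contributes at least $1/2$ to (7). This proves (6).

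Start with the set $W_0$ of all voters. Apply the claim to $W_j$ with $\ell_j=\lfloor (t/4)(3/4)^j\rfloor$, and put $W_{j+1}=W_j\setminus W_j'$. Since $|W_j|\le n2^{-j}$, the process ends. Let $\mathcal U$ be the union of the committees obtained. Its size is at most $\sum_j\ell_j\le t$. For every $y$, the number of voters with $y\succ_e\mathcal U$ is at most

$$\sum_{j\ge0}\frac{2n2^{-j}}{(t/4)(3/4)^j}=\frac{8n}{t}\sum_{j\ge0}\Bigl(\frac23\Bigr)^j=\frac{24n}{t}.\qquad∎$$

*Proof of Theorems 1 and 2(a).* There are finitely many choices of data. Each entry $e$ ranks them by inclusion of the sets $D_y(e)$, smaller being better. Choose the references by Lemma 2. By Lemma 1, the algorithm reads the $R$ winners and at most $24n/t$ other entries. A record occupies $\sum_F N^{|F|}+2R=O(N^d)$ words, which is $3N$ for (1). ∎

*Proof of Theorem 2(b).* Fix $e$. The sets $D_y(e),D_{u_1}(e),\dots,D_{u_t}(e)$ are independent and identically distributed, and at most one is strictly contained in all the others. So $e$ prefers $y$ to every reference with probability at most $1/(t+1)$. Sum over $e$ and apply Lemma 1. ∎

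*Proof of Theorem 2(c).* Let $\mathcal L\subseteq\mathbb R^n$ be the linear space of functions of the form

$$b(\mathbf x)=\tau(\mathbf x_M)-\sum_{F\in\mathcal F} g_F(\mathbf x_F).$$

Each is described by $O(N^d)$ reals. The polyhedron $\mathcal P=\{b\in\mathcal L:b\ge\Phi\}$ is nonempty, and its recession cone lies in the nonnegative orthant. Every point of $\mathcal P$ is therefore coordinatewise at least some point of $\mathcal P_0$, the compact convex hull of its vertices.

For $q\in\mathcal P$, let $G_q$ be the set of tuples $(b_1,\dots,b_t)\in\mathcal P_0^t$ for which at most $24n/t$ entries satisfy $q(e)<\min_j b_j(e)$. This set is closed. Any finitely many of the sets $G_q$ intersect. To see this, apply Lemma 2 to the corresponding points $q$, with $e$ preferring smaller $q(e)$, then lower each chosen point into $\mathcal P_0$ and pad the tuple to length $t$. By compactness, one tuple lies in every $G_q$. We store it and use the ceilings $\hat\Phi=\min_jb_j$.

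Order the entries by $\iota(\mathbf x)=\sum_{j=1}^K N^jx_j$. This function is injective. It belongs to $\mathcal L$ because every variable lies in $M$ or in some $F$. Given $y$, let $e^*$ denote the winner in the row of $e$, and define

$$q(e)=\Phi(e^*)+w_y(e^*)+\delta\iota(e^*)-w_y(e)-\delta\iota(e).$$

Then $q\in\mathcal L$. For sufficiently small $\delta>0$, the definition of a winner gives $q\ge\Phi$. Also, (5) gives $q(e)<\hat\Phi(e)$ for every non-winner that is read. There are at most $24n/t$ such entries. ∎

### A.3 Sum-Product and Boolean Factors

*Proof of Theorem 3.* Put $k=\lceil512/\varepsilon^2\rceil$, $\lambda=\lceil8\ln(NR)\rceil$ and $q=N^d+kR$. We show that cost $O(\sqrt{\lambda nq})$ suffices. If $\lambda kR>n$, brute force achieves this. Assume otherwise, so that every row has at least $k$ entries.

Number the entries $0,\dots,n-1$, and fix a prime $P\in[n,2n]$. For $\alpha,\beta$ independent and uniform modulo $P$, the values $h(e)=1+((\alpha e+\beta)\bmod P)$ are uniform on $\{1,\dots,P\}$ and pairwise independent.

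Treat $(y,\alpha,\beta)$ as the data, and give entry $e$ the weight $w_y(e)P/h(e)$. Apply Lemmas 1 and 2 with $k$ winners per row. We obtain a summary of $O(tq)$ words with which, for every $(y,\alpha,\beta)$, all winners are found in at most $24n/t+kR$ reads.

Fix a row. Write $a_e=\Phi(e)w_y(e)$ and $S=\sum_e a_e$, and call $\pi_e=a_eP/h(e)$ the *priority* of $e$. Let $\pi^*$ be the $k$th largest priority. If $\pi^*=0$, the winners include all nonzero terms, and we return $S$ exactly. Otherwise, let $\tau$ be the least power of two, with integer exponent, that exceeds $\pi^*$. We return

$$Z_\tau=\sum_{e:\ \pi_e\ge\tau}\max(a_e,\tau),$$

which involves only winners.

To bound the error, assume $S>0$, and first consider a *fixed* $\tau\in(0,S]$. A term with $a_e\ge\tau$ is always included. Any other term is included with probability $\lfloor Pa_e/\tau\rfloor/P$. Since $P\ge n$, we have $S-\tau\le\mathbb EZ_\tau\le S$. Pairwise independence gives $\operatorname{Var}Z_\tau\le\tau S$. Hence $\mathbb E(Z_\tau-S)^2\le2\tau S$.

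The powers of two that are at most $16S/k$ sum to at most $32S/k$. By Markov's inequality and a union bound, the probability that any of them has $|Z_\tau-S|>\varepsilon S$ is at most $64/(k\varepsilon^2)\le1/8$.

The expected number of priorities that are at least $8S/k$ is at most $k/8$. So with probability at least $7/8$ we have $\pi^*<8S/k$, in which case the answer is exact or the chosen $\tau$ is at most $16S/k$. One trial therefore succeeds on this row with probability at least $3/4$.

Run $\lambda$ trials with independent seeds, and take the median in each row. By Hoeffding's inequality, some row fails with probability at most $Re^{-\lambda/8}\le1/N$. The cost is $O(tq+\lambda n/t+\lambda kR)$. Take $t=\lceil\sqrt{\lambda n/q}\rceil$. Since $q\le2n$ and $\lambda kR\le n$, each term is $O(\sqrt{\lambda nq})$. ∎

*Proof of Theorem 4.* Call $e$ *active* under $y$ if $w_y(e)=1$, and put $g=\lceil n/(tR)\rceil$. The summary is a sequence of *notes*. A note consists of data $y$ and nonnegative integers $c_1,\dots,c_R$ with sum $R$. Writing the integers in unary, it occupies $O(N^d)$ bits.

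In row $i$, a note *clears* the first $c_ig$ entries that are active under its data and were not cleared by earlier notes. The note is *legal* if all these entries exist and have value zero. Offline, we append legal notes until none remains. Each clears $Rg\ge n/t$ new entries, so there are at most $t$ notes.

Online, the summary determines the cleared entries without any reads. In each row, we scan the active uncleared entries in order, until we find a one or exhaust them. This computes the message.

Let $z_i$ be the number of zeros read in row $i$. If $\sum_i\lfloor z_i/g\rfloor\ge R$, we could choose $c_i\le\lfloor z_i/g\rfloor$ with sum $R$ and obtain another legal note, which is impossible. The number of reads is therefore at most

$$\sum_i(z_i+1)\le g\sum_i\bigl(\lfloor z_i/g\rfloor+1\bigr)<2Rg\le 2n/t+2R.\qquad∎$$

## Appendix B: A Matching Lower Bound

Entropy and mutual information are measured in bits. The Hellinger distance is defined by $\mathsf h^2(P,P')=1-\sum_\pi\sqrt{P(\pi)P'(\pi)}$. We use three standard facts (see Bar-Yossef et al., 2004):

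1. $\mathsf h$ is a metric.
2. Total variation distance is at most $\sqrt2\,\mathsf h$.
3. If $Z$ is a uniform bit and $\Pi$ has law $P_z$ given $Z=z$, then $I(Z;\Pi)\ge\mathsf h^2(P_0,P_1)$.

*Proof of Theorem 5.* Put $\eta=10^{-4}$ and $c=\eta^22^{-K-1}$. Choose $S\in\mathcal F\cup\{M\}$ with $|S|=d$.

**Step 1: a message tests a box.** Let $A$ be any set of assignments to $S$, and let $B=\prod_{v\in X\setminus S}B_v$ be a box. One message determines whether $\Phi$ has a one in $A\times B$, as follows.

Start with all data factors equal to one. If $S\in\mathcal F$, multiply the indicator of $A$ into that factor. Otherwise $S=M$, and we consult only the outputs in $A$. For each $v\notin S$, either multiply the indicator of $B_v$ into a data factor containing $v$ or, if $v\in M$, consult only the outputs with $x_v\in B_v$. The answer is the OR of the consulted outputs.

**Step 2: the instances.** Let $N_0$ be the largest power of two that is at most $N$. Let $t\ge1$ be the least power of two with $r\le\eta tN^d$. The bound on $r$ ensures that $t\le N_0^{K-d}$. By repeated halving, split $\{1,\dots,N_0\}^{X\setminus S}$ into $t$ boxes, each of size $L=N_0^{K-d}/t$. We shall prove that

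$$p>\eta N^dL. \tag{8}$$

This implies the theorem, because $N_0\ge N/2$ and $t\le2(r+N^d)/(\eta N^d)$. Suppose that (8) fails.

A *cell* is a set $\{\mathbf a\}\times B$, where $\mathbf a$ is an assignment to $S$ and $B$ is one of the boxes. There are $Q=tN^d$ cells. In each cell $i$, independently choose a uniformly random *hidden entry*.

Given $\xi,\zeta\in\{0,1\}^Q$, let $\Phi$ equal $\xi_i$ at the hidden entry of cell $i$, and zero elsewhere. Build its summary $\sigma$. For each box $B$, run the test of Step 1, with $A$ consisting of those $\mathbf a$ whose cell $i=\{\mathbf a\}\times B$ has $\zeta_i=1$. The correct answer is the OR of $\xi_i\zeta_i$ over the cells of that box. Each test is correct with probability at least $2/3$.

Let $J$ be the set of cells whose hidden entries are read during these $t$ tests, and define

$$\Pi=(\sigma,\ J,\ \xi|_J,\ \text{the $t$ answers}).$$

Let $W$ consist of the hidden positions and all the scheme's random choices.

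For fixed $W$, the pairs $(\xi,\zeta)$ giving any one value of $\Pi$ form a product set. Indeed, suppose that $(\xi,\zeta)$ and $(\xi',\zeta')$ give the same value. Then $\xi$ and $\xi'$ yield the same summary and agree on $J$. The online run on $(\xi,\zeta')$ is therefore identical to the run on $(\xi',\zeta')$.

**Step 3: few hidden entries are read.** Fix $\xi$, $\zeta$ and the scheme's random choices, so that only the hidden positions are random. For each string $\rho\in\{0,1\}^r$, consider running the tests with $\rho$ in place of the summary, stopping each test after $p$ reads. Count only the first read of each entry.

Call a read *early* if fewer than $L/2$ entries of its cell were read before it. Conditional on which previous reads hit hidden entries, an early read hits with probability at most $2/L$. If $Y_\rho$ is the number of early hits, it follows that

$$\mathbb E\,2^{Y_\rho}\le(1+2/L)^{tp}\le \exp(2tp/L).$$

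By Jensen's inequality,

$$2^{\mathbb EY_\sigma}\le\mathbb E\,2^{Y_\sigma}\le\sum_\rho\mathbb E\,2^{Y_\rho}\le2^r\exp(2tp/L).$$

Any other hit occurs in a cell that has received at least $L/2$ reads, so there are at most $2tp/L$ such hits. Since $r\le\eta Q$ and $tp/L\le\eta Q$, we obtain

$$\mathbb E|J|\le r+5tp/L\le6\eta Q.$$

Let $H_2$ be the binary entropy function. Subadditivity and concavity give $H(J)\le QH_2(6\eta)$. Thus, for any distribution of $(\xi,\zeta)$ independent of $W$,

$$H(\Pi)\le r+QH_2(6\eta)+6\eta Q+t\le Q\bigl(7\eta+H_2(6\eta)+1/N\bigr)<Q/72. \tag{9}$$

The last step uses $H_2(6\eta)<0.0074$ and $N\ge200$.

**Step 4: correct answers require more entropy.** This step follows Bar-Yossef et al. (2004). For each cell $i$, independently toss a fair coin $T_i$. On heads, let $\xi_i$ be a uniform bit and put $\zeta_i=0$. On tails, let $\zeta_i$ be a uniform bit and put $\xi_i=0$. The pairs $(\xi_i,\zeta_i)$ are independent given $(T,W)$, so

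$$H(\Pi)\ge I(\xi,\zeta;\Pi\mid T,W)\ge\sum_i I(\xi_i,\zeta_i;\Pi\mid T,W). \tag{10}$$

Fix $i$, and condition on $W$ and on all coins other than $T_i$. Let $P_{ab}$ be the law of $\Pi$ when $(\xi_i,\zeta_i)$ is set to $(a,b)$ and the other coordinates are drawn as above. Under this conditioning, the other coordinates of $\xi$ are independent of those of $\zeta$. The product property of Step 2 therefore gives $P_{ab}(\pi)=f_\pi(a)g_\pi(b)$ for some functions $f_\pi,g_\pi$. Consequently $\mathsf h(P_{00},P_{11})=\mathsf h(P_{10},P_{01})$.

Averaging over the conditioning and using facts 3 and 1, we get

$$I(\xi_i,\zeta_i;\Pi\mid T,W)\ \ge\ \tfrac12\,\mathbb E\bigl[\mathsf h^2(P_{00},P_{10})+\mathsf h^2(P_{00},P_{01})\bigr]\ \ge\ \tfrac14\,\mathbb E\,\mathsf h^2(P_{00},P_{11}).$$

The correct answer for the box of cell $i$ is zero under $P_{00}$ and one under $P_{11}$. Since $\Pi$ includes the answer given, the average total variation distance between these laws is at least $1/3$. Fact 2 and Jensen's inequality give $\mathbb E\,\mathsf h^2(P_{00},P_{11})\ge1/18$.

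Each term of (10) is thus at least $1/72$. This contradicts (9), and proves (8). ∎
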